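# Gaussian Natural Gradients from Ranks: Polynomial-Time Guarantees for Convex and Quasi-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic natural gradient descent on Gaussians underlies natural gradient variational inference (NGVI) and, at zero temperature, the evolution strategies xNES and CMA-ES. Its main promise is that the covariance adapts to the problem, so that conditioning and smoothness cease to matter. Existing guarantees for sampled updates instead rely on conjugacy, projections or curvature bounds. We prove this promise for the zero-temperature method in its black-box form, where only the ranks of the sampled losses are observed. First, we show that for a Gaussian restricted to a convex set, the loss of variance in the direction of any point of the set is controlled by the motion of the mean toward that point. Second, we deduce that xNES, rank-μ CMA-ES and the natural-parameter update of NGVI, with suitable constant learning rates and no projection, minimize every Lipschitz convex function with bounded level sets in $d^3\,\mathrm{polylog}$ evaluations. This holds for any monotone utilities. Third, when the scale is learned at half the rate of the shape, keeping the best two of three samples gives a linear rate on every quasi-convex function without plateaus: $\tilde O(d^3\log(1/r))$ evaluations suffice to reach a sublevel set of relative inradius $r$.

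## 1 Introduction

NGVI fits a Gaussian to a posterior by descending the variational objective in the Fisher geometry. The same update, applied to the expected loss without the entropy term, is an optimization method [KR23]. Replacing sampled losses by functions of their ranks then gives exponential natural evolution strategies (xNES) [GSS+10] and the rank-μ update of CMA-ES [HMK03, ANOK10, OAAH17], two standard methods of derivative-free optimization. In all these uses, the reason to pay for a full covariance matrix is that it should learn the geometry of the problem.

Proving this is hard because the covariance also determines where the algorithm looks. If it collapses too early, the mean stalls away from the optimum. Sun, Fatkhullin and He [SFH25] analyze non-conjugate NGVI by projecting the means and variances of a mean-field Gaussian onto a box. Their constants depend polynomially on the box and on derivative bounds, and they ask what holds without a compact domain and for full covariances. For rank-based methods the gap is wider. To our knowledge, no polynomial bound on the number of evaluations was known for xNES or rank-μ CMA-ES on general convex functions.

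We answer these questions at zero temperature. The unprojected iteration behaves like a randomized ellipsoid method: it keeps the near-optimal points within a bounded Mahalanobis distance of the mean while the volume of the Gaussian decreases.

**Contributions.**

- **A Flux Inequality for Convex Sets.** We bound the contraction of a truncated Gaussian toward a point by a non-negative boundary flux, which is also what drives the mean toward that point (Theorem 3.1). This takes the place of relative smoothness and requires no derivatives of the loss.
- **Polynomial-Time Convergence without Projection.** For any monotone utilities, the three standard forms of the update reach accuracy $\varepsilon$ on Lipschitz convex functions with bounded level sets in $d^3\,\mathrm{polylog}$ evaluations (Theorem 4.1). Condition numbers, Lipschitz constants and $1/\varepsilon$ enter only through logarithms.
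- **A Linear Rate Independent of the Loss.** For utilities such as "keep the best two of three", we prove a linear rate that is the same for all quasi-convex functions without plateaus (Theorem 4.2). The learned covariance matches the sublevel set, and the covariance of a log-concave posterior, up to polynomial factors (Corollary 4.3).

### 1.1 Related Work

Wu and Gardner [WG24] analyze stochastic NGVI for conjugate models. Projected methods are studied in [SFH25, GHF26], and a square-root variant with bounded iterates in [KMKL25]. Lai and Chen [LC26] prove affine-invariant global rates for full-covariance NGVI on smooth, strongly log-concave targets. Their stochastic bounds use gradients and Hessians and are polynomial in an affine-invariant condition number. These works minimize the variational objective with its entropy term, so their goal differs from ours.

For evolution strategies, linear convergence on broad function classes is known for step-size adaptation with covariances of bounded condition number [AAGM22]. Results in which the covariance is learned concern quadratic functions and their monotone transformations. Akimoto [Aki12] treats a deterministic natural gradient method, and Glasmachers and Krause [GK22] treat a Hessian estimation strategy. Gissler [Gis24] proves asymptotic linear convergence of CMA-ES on ellipsoidal functions by Markov chain methods, without an explicit rate.

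The closest technique is that of Lattimore and György [LG23] and Fokkema et al. [FHLM24] for bandit convex optimization. They update a Gaussian by online Newton steps with a slowly changing covariance, and show that the optimum stays inside an ellipsoid. We borrow this idea, which goes back to the ellipsoid method [NY83]. Their analysis uses numerical losses and a convex surrogate, and neither is available after a rank transformation. Purpose-built polynomial-time methods are also known [BV04], including one with $\tilde O(d^2)$ evaluations [LSV18]. We do not improve on that oracle complexity. Our results concern the natural gradient iteration itself.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $z\sim\gamma$. The univariate normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes absolute constants that may change between occurrences.

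### 2.1 The Variational Objective at Zero Temperature

Let $f:\mathbb R^d\to\mathbb R$ be a loss, such as a negative log-posterior. The negative evidence lower bound (ELBO) is $\mathbb E_qf$ minus the entropy of $q$. At zero temperature only $\mathbb E_qf$ remains. For $q=\mathcal N(m,\Sigma)$ with $\Sigma=AA^\top$, its gradients are

$$\nabla_m=A^{-\top}\mathbb E[f(m+Az)\,z],\qquad \nabla_\Sigma=\tfrac12A^{-\top}\mathbb E[f(m+Az)(zz^\top-I)]A^{-1}.$$

Rank-based methods estimate these expectations by sampling, with $-f$ replaced by a utility.

### 2.2 Rank-Based Natural Gradient Descent

Fix a population size $\lambda\ge2$ and utilities $1\ge u_1\ge\dots\ge u_\lambda\ge-1$ with $u_1>u_\lambda$. Fix learning rates $\alpha,\eta>0$ and $\rho\in\{0,\frac12\}$. In each *generation*, draw independent $z_1,\dots,z_\lambda\sim\gamma$ and rank the points $x_i=m+Az_i$ by increasing loss. Set

$$g=\sum_iu_{\mathrm{rk}(i)}z_i,\qquad G=\sum_iu_{\mathrm{rk}(i)}(z_iz_i^\top-I),\qquad M=\eta\Big(G-\rho\,\frac{\operatorname{tr}G}{d}I\Big).$$

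We call any of the following three iterations **Rank-NGD**.

| Form | New mean | New covariance |
|---|---|---|
| Natural parameters | $m+\alpha A(I-M)^{-1}g$ | $A(I-M)^{-1}A^\top$ |
| Rank-μ CMA-ES | $m+\alpha Ag$ | $A(I+M)A^\top$ |
| xNES | $m+\alpha Ag$ | $Ae^MA^\top$ |

For $\rho=0$ and $\alpha=\eta$, the first row is the full-covariance NGVI step applied to the utilities. For $\rho=0$, the second is the pure rank-μ CMA-ES. The third is xNES with shape rate $\eta$ and step-size rate $(1-\rho)\eta$. A run that loses positive definiteness counts as a failure.

The iterations are invariant under strictly increasing transformations of $f$ and equivariant under affine maps. We therefore choose coordinates in which $m_0=0$ and $\Sigma_0=I$.

## 3 Landscape Properties of Rank-NGD

In the whitened coordinate $z$, the expected utility of a sample is a constant plus a mixture of indicators of sublevel sets. We first study one such set, and then the mixture. Proofs are in Appendix A.

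### 3.1 A Flux Inequality for Convex Sets

For $K\subseteq\mathbb R^d$ and $y\in\mathbb R^d$, define

$$\mu_K=\mathbb E[1_K(z)z],\quad H_K=\mathbb E[1_K(z)(I-zz^\top)],\quad \tau_K=\operatorname{tr}H_K,\quad J_K(y)=\mu_K\cdot y+\tau_K.$$

Selecting the samples in $K$ moves the mean along $\mu_K$, contracts the covariance by $H_K$, and lowers its log-determinant in proportion to $\tau_K$.

**Theorem 3.1 (Flux Inequality).** *Let $K$ be convex with $\gamma(K)=\Phi(\zeta)\in(0,1)$. Let $y\in\overline K$ and $D\ge\max\{|y|,2\}$. For an absolute constant $C_0$,*

1. $J_K(y)\ge0$;
2. $\tau_K\ge\zeta\varphi(\zeta)\ge-\frac14$;
3. $y^\top H_Ky\le C_0D\sqrt{\log(D+d)}\,\big(J_K(y)+\tau_K+1\big)$.

For $\zeta\ge0$, part 2 is the differential form of an inequality of Landau and Shepp [LS70]. Part 3 is the main estimate. Its left side can be of order $D^2$, but only when the mean is pulled strongly toward $y$ or the volume shrinks quickly.

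*Proof sketch.* Contracting $K$ toward $y$ maps it into its closure. The Gaussian mass lost defines a positive measure of total mass $J_K(y)$. The first moment of this measure is $-H_Ky$ plus a term independent of $y$. We remove that term by comparing with the point of $\overline K$ nearest the origin.

### 3.2 Strict Progress of the Expected Update

The goal is to sample a point of a target set $K^*=\{f\le a\}$. A generation that does so is a *hit*. Let $Z_{1:\lambda}\le\dots\le Z_{\lambda:\lambda}$ be standard normal order statistics, and put

$$w(p)=\sum_{i=1}^\lambda u_i\binom{\lambda-1}{i-1}p^{i-1}(1-p)^{\lambda-i},\qquad \omega=-w',\qquad \tau_0=\frac1\lambda\sum_{i=1}^\lambda u_i\big(1-\mathbb EZ_{i:\lambda}^2\big).$$

Then $0<\omega\le2\lambda$ on $(0,1)$, and $\int_0^1\omega\le2$. Let $c_u=c_1\big(\int_{0.1}^{0.9}\sqrt\omega\big)^2>0$, where $c_1$ is a small absolute constant.

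**Assumption 1.** One of the following holds, with a number $s\in(0,1]$.

- **(Q) Quasi-convex losses.** All sublevel sets of $f$ are convex, and $\{f=b\}$ has measure zero for every $b>a$. The utilities satisfy $\tau_0\ge2s$. We set $K^\circ=K^*$ and $\chi=1$.
- **(C) Convex losses, arbitrary utilities.** The function $f$ is convex with minimum $f^*$, and $a=f^*+\varepsilon$ with $\varepsilon>0$. For some affine map $B$ into a Euclidean space and some $k,\kappa\ge1$,
$$|B(x)|^k\le f(x)-f^*+\varepsilon\le\kappa|B(x)|^k\quad\text{for all }x,\tag{1}$$
and $s\le c_u/(k+\log\kappa)$. We set $K^\circ=\{f\le f^*+\varepsilon/2\}$ and $\chi=0$.

The algorithm does not know $B$.

**Assumption 2.** The set $K^\circ$ contains a closed ball of radius $r\le1$ whose center has norm at most $3d$.

This asks that the initial Gaussian not be too narrow, in line with the usual advice to place the optimum within three standard deviations in each coordinate [Han16]. A Gaussian that is too wide only decreases $r$, which enters logarithmically.

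**Example 1 (Utilities).** Equal weights on the best $i$ samples give $\tau_0>0$ whenever $\lambda/2<i<\lambda$. For $u=(1,1,0)$, we have $\tau_0=1/(2\pi\sqrt3)$. Both facts follow from (7) below.

**Example 2 (Growth).** Suppose $f-f^*$ lies between a positive semidefinite quadratic form in $x-x^*$ and $\kappa$ times that form. Then (1) holds with $k=2$ for every $\varepsilon$, by giving $B$ one constant coordinate $\sqrt\varepsilon$. This covers smooth strongly convex losses, including Bayesian logistic regression. A convex quadratic has $\kappa=1$, whatever its Hessian.

Suppose instead that $f$ is convex and Lipschitz, and that $K^*$ lies within distance $R$ of a minimizer $x^*$. Convexity gives $f(x)-f^*+\varepsilon\ge\varepsilon\max\{1,|x-x^*|/R\}$. Hence (1) holds with

$$k=1,\qquad B(x)=\frac{\varepsilon}{\sqrt2}\Big(1,\frac{x-x^*}R\Big),\qquad\kappa=\sqrt2\Big(1+\frac{R\,\mathrm{Lip}(f)}\varepsilon\Big).$$

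For the analysis, let $\tilde g,\tilde G,\tilde M$ be computed from the ranks

$$\widetilde{\mathrm{rk}}(i)=1+\#\{l:\max(f(x_l),a)<\max(f(x_i),a)\}.$$

Almost surely, they equal $g,G,M$ in every generation that is not a hit. Call a generation *exceptional* if its conditional probability of being a hit is at least $s/10$.

**Proposition 3.2.** *Under Assumptions 1 and 2, fix a state $(m,\Sigma)$. Write $\mathbb E\tilde g=\lambda\mu$, $\mathbb E\tilde G=-\lambda H$ and $\tau=\operatorname{tr}H$. For $x\in\overline{K^\circ}$, let $y=A^{-1}(x-m)$ and $J=\mu\cdot y+\tau$. If $D\ge\max\{|y|,2\}$, then*

$$J\ge0,\qquad\tau\ge-\tfrac12,\qquad y^\top Hy\le C_0D\sqrt{\log(D+d)}\,(J+\tau+2).\tag{2}$$

*If the generation is not exceptional, then also $J+\chi\tau\ge s$.*

## 4 Convergence of Rank-NGD

We give the learning rates in Section 4.1, a polynomial bound for $\rho=0$ in Section 4.2, and a linear rate for $\rho=\frac12$ in Section 4.3. Proofs are in Appendix B.

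### 4.1 Learning Rates

Consider $T$ generations, that is, $n=\lambda T$ evaluations, and a failure probability $\delta\in(0,1)$. Put

$$L=\log\frac{dn}\delta,\qquad\Lambda=L+\log\frac1r,\qquad N=d+\frac{\lambda L}s.$$

Let $\Lambda_\rho=\Lambda$ if $\rho=0$, and $\Lambda_\rho=1$ if $\rho=\frac12$. For a sufficiently small absolute constant $c$, set

$$\alpha=\frac{cs}N,\qquad\eta=\frac{cs^2}{dL\Lambda_\rho}\,\alpha,\qquad C_1=\frac{200}{c^2}.\tag{3}$$

Below, $\tilde O$ hides powers of $L$ and constants that depend on the utilities.

**Separation of time scales.** The mean is learned about $d$ times faster than the covariance. This lets the mean step absorb the flux term in (2), and it is the reason no projection is needed. Up to logarithms, the covariance rate per sample has order $d^{-2}$, as in the default tuning of CMA-ES [Han16].

### 4.2 Polynomial-Time Convergence

**Theorem 4.1 (Convergence of Rank-NGD).** *Let Assumptions 1 and 2 hold. Run any form of Rank-NGD with $\rho=0$ and the rates (3). If*

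$$n\ge C_1\,\frac{Nd^2L\Lambda^2}{s^4},$$

*then with probability at least $1-\delta$, one of the $n$ sampled points lies in $K^*$.*

*Proof sketch.* For $x\in K^\circ$, add a multiple of $\log\det\Sigma_t$ to the squared Mahalanobis distance from $m_t$ to $x$. By Proposition 3.2, the sum decreases steadily as long as the distance is at most $D$. While a ball of radius $r$ stays within that distance, the determinant is bounded below. The sum then bounds the distance in turn, and it cannot decrease for long.

**Example 3.** Fix any utilities, and let $f$ be convex and Lipschitz. Suppose its $\varepsilon$-optimal set lies within distance $R$ of $m_0$, and take $\Sigma_0=R^2I$ in the original coordinates. By Example 2, xNES and rank-μ CMA-ES find an $\varepsilon$-optimal point in

$$d^3\operatorname{polylog}\big(d,\ R\,\mathrm{Lip}(f)/\varepsilon,\ 1/\delta\big)$$

evaluations. No differentiability or strong convexity is needed.

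### 4.3 Fast Convergence with a Slower Scale Update

Taking $\rho=\frac12$ returns half of each loss of log-volume as an isotropic expansion. This plays the role of the expansion factor in the ellipsoid method. The Mahalanobis distance then stays bounded however far the volume falls.

**Theorem 4.2 (Fast Convergence of Rank-NGD).** *Let Assumptions 1 and 2 hold. Run any form of Rank-NGD with $\rho=\frac12$ and the rates (3). If*

$$n\ge C_1\,\frac{Nd^2L}{s^4}\Big(L+\log\frac1r\Big),$$

*then with probability at least $1-\delta$, one of the $n$ sampled points lies in $K^*$.*

In case (Q), the learning rates do not depend on $f$, and the bound is $\tilde O(d^3\log(1/r))$. The same holds for arbitrary utilities on convex quadratics. On smooth strongly convex losses, arbitrary utilities cost an extra factor $\operatorname{polylog}\kappa$.

**Example 4 (Every convex loss).** Let $u=(1,1,0)$, and let $f$ be convex with a minimizer $x^*$ satisfying $|x^*|\le3d$. Put $\Delta=\max_{|x-x^*|\le1}f(x)-f^*$. The set $\{f\le f^*+r\Delta\}$ contains the ball of radius $r$ around $x^*$. Hence, with probability at least $1-\delta$,

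$$f(x_{\rm best})-f^*\le\Delta\exp\Big(L-\frac{n}{Cd^2L(d+L)}\Big)$$

whenever the exponent is negative. This includes Poisson regression, whose derivatives are unbounded.

**Example 5 (Constraints).** To minimize a convex $f_0$ subject to a convex constraint $f_1\le0$, rank feasible points by $f_0$, followed by infeasible points by $f_1$. This is the ranking induced by the function equal to $\arctan f_0$ on the feasible set and to $2+f_1$ elsewhere. That function meets the conditions on $f$ in (Q) whenever $K^*\ne\emptyset$.

**Remark.** If the scale is unknown, restart with $\Sigma_0=\sigma^2I$ and $r=\sigma^{-2}$ for $\sigma=2,4,16,256,\dots$. Suppose $K^\circ$ contains a ball of radius $r_0$ centered at distance $R_0$ from $m_0$. Then Assumption 2 holds once $\sigma\ge\max\{R_0,1/r_0\}$, so the total cost remains logarithmic in these quantities.

The proof also shows that the covariance learns the shape of the problem. For a unit vector $e$, let $\operatorname{wid}_e(K)=\sup_{x,x'\in K}e\cdot(x-x')$.

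**Corollary 4.3 (Learned Covariance).** *In either theorem, suppose also that $K^*\subseteq\{|x|\le3d\}$. With probability at least $1-2\delta$, the covariance $\Sigma_t$ used in the first hit satisfies, for all unit vectors $e$,*

$$\frac\delta n\le\frac{\operatorname{wid}_e(K^*)}{\sqrt{e^\top\Sigma_te}}\le8d\sqrt n.\tag{4}$$

*If $\pi\propto e^{-f}$ is log-concave and $a=f^*+1$, then on the same event*

$$\frac{\delta^2}{Cd^2n^2}\,\Sigma_t\preceq\operatorname{Cov}(\pi)\preceq Cd^4n\,\Sigma_t.$$

Since $n$ depends only polylogarithmically on the initial conditioning, an exponentially ill-conditioned posterior becomes polynomially conditioned.

## 5 Limitations and Future Work

First, the results concern the zero-temperature objective. They locate the mode and give a coarse posterior covariance, but they do not optimize the ELBO. Second, our mean learning rate is smaller than the practical default, and we do not analyze the evolution paths of the full CMA-ES. Third, the default utilities of these methods are covered through case (C). Whether they achieve a linear rate on all quasi-convex functions without plateaus remains open. Finally, the learning rates depend logarithmically on the budget, and we do not know whether another tuning reduces $d^3$ to $d^2$.

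# Appendix

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1

**Part 1.** For $x\in\overline K$ and Lipschitz $\psi$, define

$$\nu_x(\psi)=\mathbb E\Big[1_K(z)\big\{\psi(z)(z\cdot x+d-|z|^2)-\nabla\psi(z)\cdot(x-z)\big\}\Big].$$

The substitution $z\mapsto z+\theta(x-z)$ and dominated convergence give

$$\frac{d}{d\theta}\Big|_{\theta=0^+}\int_{(1-\theta)K+\theta x}\psi\,d\gamma=-\nu_x(\psi).\tag{5}$$

The domain of integration lies in $\overline K$, and $\partial K$ has measure zero. Hence $\nu_x(\psi)\ge0$ whenever $\psi\ge0$. In particular, $J_K(x)=\nu_x(1)\ge0$.

**Part 2.** Let $x_0$ be the point of $\overline K$ nearest the origin, and let $p=\gamma(K)$. If $x_0\ne0$, then $K\subseteq\{z:z\cdot x_0\ge|x_0|^2\}$, so $p\le\Phi(-|x_0|)$.

Suppose $\zeta\le0$. Then $|x_0|\le-\zeta$. Among sets of measure $p$, a half-space maximizes $\mathbb E[1_K\,z\cdot e]$ for each unit vector $e$, so $|\mu_K|\le\varphi(\zeta)$. Part 1 gives $\tau_K\ge-\mu_K\cdot x_0\ge\zeta\varphi(\zeta)$.

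Suppose $\zeta>0$. By separation, $\overline K$ contains the ball of radius $\zeta$ around the origin. Therefore $(1+\theta)\overline K=\overline K+\theta\overline K$ contains the $\theta\zeta$-neighborhood of $K$. By Gaussian isoperimetry [Bor75], this neighborhood has measure at least $\Phi(\zeta+\theta\zeta)$. The derivative of $\gamma((1+\theta)K)$ at zero is $\tau_K$, so $\tau_K\ge\zeta\varphi(\zeta)$.

In both cases, $|\zeta\varphi(\zeta)|\le\varphi(1)<\frac14$.

**Part 3.** Assume $y\ne0$ and put $e=y/|y|$. For $\psi(z)=z\cdot e$,

$$\nu_x(z\cdot e)=-e^\top H_Kx+\mathbb E\big[1_K\,(z\cdot e)(d+1-|z|^2)\big].$$

The last term does not depend on $x$. Subtracting the identities for $x_0$ and $y$ gives

$$e^\top H_Ky=e^\top H_Kx_0+\nu_{x_0}(z\cdot e)-\nu_y(z\cdot e).\tag{6}$$

Since $p\le e^{-|x_0|^2/2}$, we have $\sqrt p\,|x_0|\le1$. By Cauchy–Schwarz,

$$|e^\top H_Kx_0|\le\sqrt{2p}\,|x_0|\le\sqrt2,\qquad J_K(x_0)\le\tau_K+\sqrt p\,|x_0|\le\tau_K+1.$$

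Let $R=\sqrt{8\log(D+d)}$ and $\psi_R(z)=(|z\cdot e|-R)_+$. Positivity of $\nu_x$ gives

$$|\nu_x(z\cdot e)|\le R\,J_K(x)+\nu_x(\psi_R).$$

Both $\psi_R$ and $1\{|z\cdot e|>R\}$ have $L^4(\gamma)$ norm at most $C\exp(-R^2/8)=C/(D+d)$. Both $z\cdot x+d-|z|^2$ and $e\cdot(x-z)$ have $L^4(\gamma)$ norm at most $C(|x|+\sqrt d)$. By Hölder's inequality,

$$\nu_x(\psi_R)\le\frac{C\sqrt p\,(|x|+\sqrt d)}{D+d}\le C\qquad\text{for }x\in\{x_0,y\}.$$

Substituting in (6) yields $e^\top H_Ky\le R(J_K(y)+\tau_K+1)+C$. Since $J_K(y)+\tau_K+1\ge\frac34$ and $|y|\le D$, the claim follows. ∎

### A.2 Proof of Proposition 3.2

**Step 1: a mixture of convex sets.** Work in the whitened coordinate, with $\bar f(z)=f(m+Az)$. Let $F(b)=\gamma(\bar f\le b)$ and $p_*=F(a)>0$. If $p_*=1$, the generation is exceptional and $\mu,H$ vanish, so assume $p_*<1$.

The function $F$ is continuous on $[a,\infty)$. In case (Q) this is assumed. In case (C), a level set above the minimum is the boundary of a convex set, so it has measure zero.

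For $p>p_*$, let $K_p=\{\bar f\le b_p\}$, where $b_p$ is the least $b$ with $F(b)=p$. For $p\le p_*$, let $K_p=\{\bar f\le a\}$. Every $K_p$ is convex, and $y\in\overline{K_p}$.

Given $z_i=z$, the expected utility of sample $i$ is $u_1=w(0)$ if $\bar f(z)\le a$, and $w(F(\bar f(z)))$ otherwise. In both cases it equals

$$u_\lambda+\int_0^1\omega(p)1_{K_p}(z)\,dp.$$

The constant $u_\lambda$ contributes nothing to $\mu$ or $H$. Thus $\mu,H,\tau,J$ are the integrals of $\mu_{K_p},H_{K_p},\tau_{K_p},J_{K_p}(y)$ against $\omega$. Theorem 3.1 and $\int\omega\le2$ give (2).

**Step 2: case (Q).** For a linear loss and untruncated ranks, the same representation holds with half-spaces. These attain equality in Theorem 3.1(2). With $\zeta_p=\Phi^{-1}(p)$, this shows

$$\tau_0=\int_0^1\omega(p)\,\zeta_p\varphi(\zeta_p)\,dp.\tag{7}$$

For our loss, Theorem 3.1(2) therefore gives

$$\tau\ge\tau_0-\tfrac12\int_0^{p_*}\omega\ge\tau_0-\lambda p_*.$$

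In a non-exceptional generation, $1-e^{-\lambda p_*}<s/10$, so $\lambda p_*<s$. Hence $J+\tau\ge s$.

**Step 3: case (C).** In a non-exceptional generation, $p_*<0.1$. For $p\in[0.1,0.9]$, let $Q(p)=b_p-f^*\ge\varepsilon$. By convexity, on the set $(1-\theta)K_p+\theta y$,

$$\bar f-f^*\le Q(p)-\theta\big(Q(p)-\varepsilon/2\big).$$

By (5), this set has measure $p-\theta J_{K_p}(y)+o(\theta)$. At every point where the monotone function $Q$ is differentiable, it follows that

$$Q'(p)J_{K_p}(y)\ge Q(p)-\varepsilon/2\ge\tfrac14\big(Q(p)+\varepsilon\big).$$

Cauchy–Schwarz now gives

$$\Big(\int_{0.1}^{0.9}\sqrt\omega\Big)^2\le4J\int_{0.1}^{0.9}\frac{Q'}{Q+\varepsilon}\le4J\log\frac{Q(0.9)+\varepsilon}{Q(0.1)+\varepsilon}.$$

Let $W=|B(m+Az)|^2$, a non-negative polynomial of degree at most two. The Carbery–Wright inequality [CW01] gives $\mathbb P(W\le\theta\,\mathbb EW)\le C\sqrt\theta$. Markov's inequality gives $\mathbb P(W>10\,\mathbb EW)\le0.1$. By (1), the ratio inside the logarithm is at most $\kappa C^k$. Hence $J\ge c_u/(k+\log\kappa)\ge s$. ∎

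## B Missing Proofs in Section 4

We prove both theorems together until the last step. Throughout, $C$ does not depend on $c$, and $c$ is taken sufficiently small.

### B.1 Parameters and Reference Points

Define

$$S=\Big(2+\chi+\frac s8\Big)\frac{\alpha d}\eta,\quad D^2=5S\Lambda_\rho,\quad\beta=\lambda\alpha s,\quad\xi=\frac s{64},\quad h=\frac{\xi S\Lambda_\rho}2.$$

By (3), $S$ lies between $2$ and $4$ times $d^2L\Lambda_\rho/(cs^2)$. Both theorems assume $n\ge C_1Nd^2L\Lambda_\rho\Lambda/s^4$. This implies $D^2\le n$, $L\ge3$, $\log(D+d)\le L$, and

$$\beta T>48S\Lambda.\tag{8}$$

We will also use

$$\alpha N=cs,\qquad\lambda\alpha L\le cs^2,\qquad\eta D\sqrt L\le\sqrt{20c}\,\alpha s,\qquad\eta NdL\le c^2s.\tag{9}$$

Let $x^0$ be the center of the ball in Assumption 2. The *reference points* are $x^0$ and $x^0+re_i$ for $1\le i\le d$. We allow up to $d+1$ further fixed points of $\overline{K^\circ}$ with norm at most $4d$, for use in Corollary 4.3. For a reference point $x$, write

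$$y_t=A_t^{-1}(x-m_t),\qquad Y_t=|y_t|^2,\qquad v_t=\tfrac1d\log\det\Sigma_t.$$

Initially, $Y_0\le16d^2\le S$ and $v_0=0$.

If $Y_t\le4D^2$ for all reference points, then $|A_t^{-1}e_i|\le4D/r$ for every $i$. Hadamard's inequality then gives

$$v_t\ge-2\log(4D/r)\ge-2\Lambda.\tag{10}$$

### B.2 One Generation

Let $Z$ be the matrix with columns $z_i$. Call a generation *typical* if, for all samples and reference points,

$$\|Z\|^2\le CN,\qquad|z_i\cdot y_t|\le C\sqrt L\,|y_t|,\qquad|z_i|^2\le CdL.$$

By Gaussian concentration [Ver18], we can choose $C$ so that each of these inequalities fails with conditional probability at most $e^{-3L}$.

Write $\Delta Y_t=Y_{t+1}-Y_t$ and $\Delta v_t=v_{t+1}-v_t$. Their first-order parts are

$$U_t=-2\alpha\,\tilde g\cdot y_t-y_t^\top\tilde My_t,\qquad V_t=\tfrac1d\operatorname{tr}\tilde M.$$

**Lemma B.1 (Linearization).** *Suppose generation $t$ is typical and is not a hit, and $Y_t\le D^2$. Then $\|M\|\le\frac12$, so the update is well defined, and*

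$$|\Delta Y_t-U_t|\le\frac\beta{16},\qquad3S|\Delta v_t-V_t|\le\frac\beta{16},\qquad|\Delta Y_t|\le C\lambda\alpha\sqrt L\,D.$$

*Proof.* Drop the index $t$, and let $\mathbf u$ be the vector of assigned utilities. Then $g=Z\mathbf u$ and $G=Z\operatorname{diag}(\mathbf u)Z^\top-(\sum_iu_i)I$. Typicality and $\lambda L\le N$ give $|\operatorname{tr}G|\le C\lambda dL$ and

$$|g|^2\le C\lambda N,\quad\|M\|\le C\eta N,\quad|My|^2\le C\eta^2\lambda NLD^2,\quad\|M\|_F^2\le C\eta^2\lambda NdL.$$

In particular, $\|M\|\le\frac12$ by (9).

Let $\mathcal R$ be $(I-M)^{-1}$, $I+M$ or $e^M$, according to the form of the update. Let $g'=\mathcal Rg$ in the first form and $g'=g$ in the others. Then

$$Y_{t+1}=(y-\alpha g')^\top\mathcal R^{-1}(y-\alpha g').$$

The spectral theorem gives $|y^\top(\mathcal R^{-1}-I+M)y|\le2|My|^2$ and $|(\mathcal R^{-1}-I)y|\le2|My|$. Using (9),

$$|\Delta Y-U|\le C(\alpha^2|g|^2+|My|^2)\le C\lambda\alpha^2N=Cc\beta.$$

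Similarly, $|\log\det\mathcal R-\operatorname{tr}M|\le\|M\|_F^2$. Since $S/d\le4\alpha/\eta$,

$$3S|\Delta v-V|\le C\lambda\alpha\cdot\eta NdL\le Cc^2\beta.$$

Finally, $|U|\le C\lambda(\alpha\sqrt L\,D+\eta LD^2)\le C\lambda\alpha\sqrt L\,D$. ∎

Let $\mathbb E_t$ denote expectation given the past, and let $I_t$ indicate that generation $t$ is exceptional. Let $\tau^{(t)}\ge-\frac12$ be the value of $\tau$ in Proposition 3.2 at time $t$.

**Lemma B.2 (Drift).** *Suppose $Y_t\le D^2$, and let $P_t\in[0,3S]$ be determined by the past. Then*

$$\mathbb E_t[U_t+P_tV_t]\le-\tfrac34\beta+2\lambda\alpha I_t+\frac{\lambda\eta\tau^{(t)}}d\big(S-\rho Y_t-(1-\rho)P_t\big).$$

*The centered variable $X_t=U_t+P_tV_t-\mathbb E_t[U_t+P_tV_t]$ has conditional sub-exponential norm at most $\Gamma=C\lambda\alpha D$.*

*Proof.* Drop the time index. Since $\mu\cdot y=J-\tau$,

$$\mathbb E_tU=\lambda\Big[-2\alpha(J-\tau)+\eta\,y^\top Hy-\frac{\rho\eta\tau Y}d\Big],\qquad\mathbb E_tV=-\frac{(1-\rho)\lambda\eta\tau}d.$$

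By (2) and (9), $\eta\,y^\top Hy\le\frac{\alpha s}8(J+\tau+2)$. Using $J\ge0$ and the definition of $S$,

$$\mathbb E_tU\le\lambda\alpha\Big[-(J+\chi\tau)+\frac s4\Big]+\frac{\lambda\eta\tau}d(S-\rho Y).$$

Proposition 3.2 gives $J+\chi\tau\ge s-2I_t$, which proves the drift bound.

Whatever the ranks are, $|U+PV|$ is at most

$$\sum_i\Big(2\alpha|z_i\cdot y|+\eta\big|(z_i\cdot y)^2-Y\big|+\frac{\eta(Y+P)}d\big||z_i|^2-d\big|\Big).$$

This sum has sub-exponential norm at most $C\lambda(\alpha D+\eta D^2)\le C\lambda\alpha D$. Centering changes only the constant. ∎

### B.3 The Good Event

Set $Y_{\max}=D^2$ if $\rho=0$, and $Y_{\max}=2S(1+\xi)\le D^2$ if $\rho=\frac12$. Generations are numbered from zero. Let $T_*$ be the first time $t$ at which one of the following holds:

- $t=T$;
- $Y_t>Y_{\max}$ for some reference point;
- generation $t-1$ was a hit or was not typical.

Note that $T_*\ge1$. Put $X_t=0$ for $t\ge T_*$. For each reference point, we use the following choices of $P_t$ and of a multiplier $a_t\in[0,1]$.

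| Case | $P_t$ | $a_t$ |
|---|---|---|
| $\rho=0$ | $S$ | $1$ |
| $\rho=\frac12$, confinement | $0$ | $1$ |
| $\rho=\frac12$, progress | $2S(1+2\xi)-Y_t$ | $2\xi S/P_t$ |

A centered variable of sub-exponential norm at most $\Gamma$ satisfies $\mathbb Ee^{\theta X}\le e^{C\theta^2\Gamma^2}$ for $|\theta|\le1/(C\Gamma)$ [Ver18]. Take $\theta=\beta/(C'\Gamma^2)$ with $C'$ a large absolute constant. Since $\beta\le\Gamma$, the process $\exp\big(\theta\sum_ta_t(X_t-\beta/4)\big)$ is a supermartingale from any fixed starting time $t_0$. By (9),

$$\theta h\ge\frac{s^2}{C\lambda\alpha}\ge3L.$$

Ville's maximal inequality shows that, with probability at least $1-e^{-3L}$,

$$\sum_{t=t_0}^{t_1-1}a_t(X_t-\beta/4)\le h\qquad\text{for all }t_1\le T_*.\tag{11}$$

Each exceptional generation is a hit with conditional probability at least $s/10$. Hence, with probability at least $1-e^{-3L}$, at most $30L/s$ exceptional generations precede the first hit. Summing over the generations before that hit, (9) then gives

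$$\sum_t2\lambda\alpha I_t\le60cs\le h.\tag{12}$$

Let $\mathcal E$ be the event that all generations before $T_*$ are typical, that (12) holds, and that (11) holds for every reference point, every applicable row of the table and every $t_0<T$. A union bound gives

$$\mathbb P(\mathcal E^c)\le20dn\,e^{-3L}\le\delta.$$

**We claim that on $\mathcal E$, generation $T_*-1$ is a hit.** This proves both theorems. Suppose it is not. Then Lemmas B.1 and B.2 apply at every $t<T_*$ and give

$$\Delta Y_t+P_t\Delta v_t\le-\tfrac58\beta+2\lambda\alpha I_t+X_t+\frac{\lambda\eta\tau^{(t)}}d\big(S-\rho Y_t-(1-\rho)P_t\big).\tag{13}$$

Also $|\Delta Y_t|\le D$ by Lemma B.1 and (9). So $Y_{T_*}\le4D^2$ for all reference points, and (10) holds at time $T_*$. We now derive a contradiction for each value of $\rho$.

### B.4 Proof of Theorem 4.1

With $\rho=0$ and $P_t=S$, the last term of (13) vanishes. Sum over $t<T_*$ and use (10)–(12):

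$$Y_{T_*}+\tfrac38\beta T_*\le Y_0-Sv_{T_*}+2h\le S+2S\Lambda+2h\le4S\Lambda.$$

Thus $Y_{T_*}<D^2=Y_{\max}$ for every reference point, which forces $T_*=T$. The same inequality then gives $\beta T\le11S\Lambda$, contradicting (8). ∎

### B.5 Proof of Theorem 4.2

Here $D^2=5S$ and $h=\xi S/2$. Lemma B.1 and (9) give

$$|\Delta Y_t|\le h,\qquad\frac{(\Delta Y_t)^2}{2\xi S}\le\frac{C\lambda^2\alpha^2L}s\le\frac\beta{16}.\tag{14}$$

**Step 1: confinement.** Suppose $Y_{T_*}>2S(1+\xi)$ for some reference point. Let $t_0-1$ be the last time before $T_*$ at which $Y_t\le2S$. It exists because $Y_0\le S$. By (14), $Y_{t_0}\le2S+h$.

For $t_0\le t<T_*$, we have $S-Y_t/2\in[-\xi S,0)$. Take $P_t=0$. Since $\tau^{(t)}\ge-\frac12$ and $\eta S/d\le4\alpha$, the last term of (13) is at most $2\xi\lambda\alpha=\beta/32$. Summing and using (11) and (12),

$$Y_{T_*}\le2S+3h<2S(1+\xi).$$

This is a contradiction. Hence no reference point exceeds $Y_{\max}$, and $T_*=T$.

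**Step 2: progress.** Fix a reference point and put

$$P_t=2S(1+2\xi)-Y_t\in[2\xi S,3S],\qquad\Psi_t=v_t-\log P_t.$$

Now $S-Y_t/2-P_t/2=-2\xi S$, so the last term of (13) is at most $4\xi\lambda\alpha=\beta/16$. Apply $-\log(1-x)\le x+x^2$, valid for $|x|\le\frac12$, to $x=\Delta Y_t/P_t$. By (13) and (14),

$$\Psi_{t+1}-\Psi_t\le\frac1{P_t}\Big(\Delta Y_t+P_t\Delta v_t+\frac{(\Delta Y_t)^2}{P_t}\Big)\le\frac1{P_t}\Big(-\frac\beta4+\Big(X_t-\frac\beta4\Big)+2\lambda\alpha I_t\Big).$$

Sum over $t<T$. Using (11) with $a_t=2\xi S/P_t$, and (12),

$$\Psi_T-\Psi_0\le-\frac{\beta T}{12S}+\frac{2h}{2\xi S}=-\frac{\beta T}{12S}+\frac12.$$

On the other hand, $P_0\ge S$, $P_T\le3S$ and (10) give $\Psi_T-\Psi_0\ge-2\Lambda-\log3$. Hence $\beta T\le48S\Lambda$, contradicting (8). ∎

### B.6 Proof of Corollary 4.3

**Widths.** As additional reference points, take the vertices of a simplex of maximal volume in $\overline{K^\circ}$. By maximality, every point of $K^\circ$ has barycentric coordinates in $[-1,1]$.

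On $\mathcal E$, the first hit is generation $t=T_*-1$, and every vertex has $|y_t|\le D$. Hence $|A_t^{-1}(x-m_t)|\le(d+1)D$ for all $x\in K^\circ$. In case (Q), $K^*=K^\circ$. In case (C), convexity gives $K^*\subseteq x^*+2(K^\circ-x^*)$. In both cases the ratio in (4) is at most $4(d+1)D\le8d\sqrt n$.

Let $q_t=\mathcal N(m_t,\Sigma_t)$. By a union bound over the $n$ samples, the probability of a hit in a generation with $q_t(K^*)<\delta/n$ is at most $\delta$. Since

$$q_t(K^*)\le\frac{\operatorname{wid}_e(K^*)}{\sqrt{2\pi\,e^\top\Sigma_te}},$$

the lower bound in (4) follows.

**Posterior covariance.** Let $\bar x$ be the mean of $\pi$, and let $\sigma_e^2=e^\top\operatorname{Cov}(\pi)e$. It suffices to show that $\sigma_e$ and $\operatorname{wid}_e(K^*)$ agree up to a factor $Cd$.

By convexity,

$$|e\cdot(x-x^*)|\le\operatorname{wid}_e(K^*)\max\{1,f(x)-f^*\}.$$

A log-concave density satisfies $\mathbb E_\pi f-f^*\le d$ and $\operatorname{Var}_\pi f\le d$ [FMW16]. Thus $\sigma_e\le Cd\operatorname{wid}_e(K^*)$.

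Conversely, the slab $E=\{x':|e\cdot(x'-\bar x)|\le2\sigma_e\}$ has $\pi(E)\ge\frac34$. For $x\in K^*$, convexity gives $f((x+x')/2)\le f(x')+\frac12$. Therefore

$$\pi\big((x+E)/2\big)\ge\tfrac34\,2^{-d}\exp(-\tfrac12).$$

In direction $e$, every point of $(x+E)/2$ lies at distance at least $\frac12|e\cdot(x-\bar x)|-\sigma_e$ from $\bar x$. A log-concave variable deviates from its mean by more than $\theta$ standard deviations with probability at most $\exp(1-\theta)$ [LV07]. Hence $|e\cdot(x-\bar x)|\le Cd\sigma_e$, and so $\operatorname{wid}_e(K^*)\le Cd\sigma_e$. ∎
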